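\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{cite}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\DeclareMathOperator{\lev}{lev}
\setlist[enumerate]{itemsep=0pt}
\setlist[itemize]{itemsep=0pt}

\title{Bandwidth Optimal Linear Allreduce with In-Network Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study allreduce on topologies whose links have equal bandwidth in both directions, when every compute node and every switch may send arbitrary linear combinations of what it knows. We determine the optimal rate whenever the switch-to-switch links form a forest. Compute nodes may be linked to the switches and to each other in any way, and the result extends to uniformly wired fat-trees. The optimum is the value of a polynomial-size linear program, and a coded reduce followed by a coded broadcast approaches it. The forest condition is sharp: every switch graph with a cycle can be given bandwidths and three compute nodes so that mixing the two phases is strictly faster than any schedule that keeps them apart. On an explicit family of topologies, the speedup tends to $8/7$ and our schedule approaches the cut bound. Optimality on forests is proved among linear schedules over any field and among differentiable schedules over the reals. Nonlinear codes over finite alphabets are not covered.
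\end{abstract}

\section{Introduction}

This section sets up the problem and states the results. \S\ref{sec:model} gives the model and reviews earlier work. \S\ref{sec:twophase} describes the best schedule that first reduces and then broadcasts. \S\ref{sec:dichotomy} identifies the switch graphs on which no linear schedule can beat it.

\subsection{Allreduce with Computing Switches}\label{sec:model}

Zhao and Krishnamurthy~\cite{zk} showed that allgather meets its cut bound on every Eulerian topology, and that it gains nothing from switches that can copy or add. They asked for the optimal bandwidth of allreduce and for a construction attaining it. For allreduce, the abilities of the switches do matter. Around a single switch, each compute node needs to send its data only once if the switch can add and copy, and almost twice if it only forwards.

Recent work answers these questions for symmetric links and \emph{uncoded} schedules, in which different slices of the data never interact. Ballan and Cohen~\cite{dualcoll} and Yang~\cite{yang} treat forwarding switches. If all switches can add and copy, Yang proves that reducing and broadcasting along Steiner trees is optimal, and that the optimum is NP-hard to compute. Zhou and Sun~\cite{zs} allow coding on topologies without switches, and give upper and lower bounds that differ in general. A switch that can add can also add different slices, so we ask for the optimum when this is allowed.

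A \emph{topology} is a simple graph $G=(V=V_s\cup V_c,E)$ with switches $V_s$ and $N=|V_c|\geq2$ compute nodes. Each link $e$ has a positive integer bandwidth $b_e$, available in each direction. The \emph{switch graph} is the subgraph induced by $V_s$. Fix a field $\F$. Compute node $i$ has an input $x_i\in\F^M$ and must output $\sum_jx_j$. Switches have no input or output.

A \emph{linear schedule} runs for $\tau$ rounds. In each round, at most $b_e$ symbols of $\F$ cross each link $e$ in each direction. Every symbol sent by a node, and every output, is a fixed linear function of that node's input and of the symbols it received earlier. The \emph{rate} is $M/\tau$, and $\Rlin(G)$ is the supremum of the rates of linear allreduce schedules. The optimal bandwidth runtime for data of size $M$ is thus $M/\Rlin(G)$. Rings, trees, in-network aggregation and linear network codes are all linear schedules. Over $\R$, allowing arbitrary differentiable functions gives the same supremum, because differentiating at the zero input yields a linear schedule with the same traffic.

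\subsection{Two-Phase Pipeline Schedule}\label{sec:twophase}

In a \emph{two-phase} schedule, each of the $M$ coordinates has a root, which may be any node, and each transmitted symbol belongs to one of two separate codes. The reduce code starts from the inputs and gives each root the sums of its coordinates. The broadcast code starts from those sums and gives them to all compute nodes. Neither code reads the symbols of the other. The two may run concurrently, and each may mix coordinates freely. Reduce-scatter followed by allgather is a two-phase schedule, as is every packing of reduce and broadcast trees.

Fix $r\in V_c$. Let $\beta(G)$ be the largest $R$ for which there is a function $o\geq0$ on the directed links with
\begin{equation}\label{eq:lp}
o(u,v)+o(v,u)\leq b_{uv}\quad(uv\in E),\qquad
\sum_{u\notin S,\,v\in S}o(u,v)\geq R\quad(S\subseteq V-r,\ S\cap V_c\neq\emptyset).
\end{equation}
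This is the coded multicast rate of the undirected graph $G$~\cite{lll}, and the packing form of the bidirected cut relaxation for Steiner trees~\cite{ac}. We broadcast along $o$ with a linear multicast code~\cite{lyc,km}. The transpose of that code~\cite{kehm} is a reduce, and it fits in the bandwidth that is left.

\begin{restatable}{theorem}{thmtwophase}\label{thm:twophase}
On every topology, the supremum of the rates of two-phase linear schedules is $\beta(G)$. If $\F$ is finite, nonlinear two-phase schedules also have rate at most $\beta(G)$.
\end{restatable}

Theorem \ref{thm:twophase} assembles known tools, and we claim no novelty for it. Coding across slices is also considered in an appendix of~\cite{yang}. Our subject is the schedules that do not separate into two phases.

\subsection{Forest-or-Cycle Dichotomy}\label{sec:dichotomy}

The main result is a matching bound for all linear schedules.

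\begin{restatable}{theorem}{thmforest}\label{thm:forest}
If the switch graph of $G$ is a forest, then $\Rlin(G)=\beta(G)$ over every field.
\end{restatable}

Only the switch-to-switch links are restricted. A compute node may be attached to many switch trees, to many switches of one tree, and to other compute nodes, all with arbitrary bandwidths. In \S\ref{sec:fattree}, we extend the theorem to uniformly wired fat-trees with any oversubscription.

One might expect the same equality on all topologies, since two phases suffice for uncoded schedules when every switch can add and copy~\cite{yang}. It already fails for a triangle of switches.

\begin{restatable}{theorem}{thmtriangle}\label{thm:triangle}
For every $n\geq2$, there is a topology $G_n$ with $n+1$ compute nodes such that $\Rlin(G_n)=2n$ over every field, while $\beta(G_n)\leq(7n+1)/4$. The switch graph of $G_2$ is a triangle.
\end{restatable}

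The speedup over all two-phase schedules is at least $8n/(7n+1)$, which is $16/15$ for $n=2$ and tends to $8/7$. Yang~\cite{yang} also has topologies on which uncoded reduce-then-broadcast is suboptimal, but these use switches that can only add or only copy. In theorem \ref{thm:triangle}, no node is restricted and both phases may use coding. Together, the two theorems classify switch graphs.

\begin{restatable}{corollary}{cordichotomy}\label{cor:dichotomy}
Let $H$ be a graph. Then $\Rlin(G)=\beta(G)$ for every topology $G$ with switch graph $H$ if and only if $H$ is a forest.
\end{restatable}

\section{Allreduce Lower Bound}\label{sec:lower}

This section develops the proof of theorem \ref{thm:forest}. The proofs of all statements are in appendix \ref{sec:proofs}. There are three steps:
\begin{itemize}[leftmargin=*]
\item \S\ref{sec:covers}: Express $\beta(G)$ through families of sets that cover every node equally often. The goal becomes a lower bound on weighted traffic.
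\item \S\ref{sec:transpose}: Pair the schedule with its transpose. Their runs on inputs of sum zero form two orthogonal spaces, which take the place of the two phases.
\item \S\ref{sec:pieces}: Break the cover into hierarchies of disjoint subtrees, and count dimensions along each hierarchy. Only this step uses the forest assumption.
\end{itemize}

\paragraph{Notation}For a given schedule, $T_e$ is the total number of symbols sent over $e$ in both directions, so $T_e\leq2\tau b_e$. A link is \emph{inside} $X\subseteq V$ if both its ends are in $X$, and $T(X)$ is the sum of $T_e$ over such links.

\subsection{Uniform Covers}\label{sec:covers}

For an integer $Z\geq1$, a \emph{$Z$-cover} is a multiset $\cS$ of more than $Z$ subsets of $V$ such that every member contains a compute node and every node lies in exactly $Z$ members. It gives link $uv$ the weight
\[
w_{uv}=Z-|\{S\in\cS:u,v\in S\}|.
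\]
This is the number of members that a symbol enters when it crosses the link in either direction, and also the number that it leaves. A cover is \emph{nested} if any two members with a common compute node are comparable under inclusion. Covers are an integer form of the fractional partitions used for secret key capacity~\cite{cn}. The next lemma follows from linear programming duality and standard uncrossing.

\begin{restatable}{lemma}{lmcover}\label{lm:cover}
$\beta(G)$ is the minimum of $\sum_ew_eb_e/(|\cS|-Z)$ over all $Z$ and all $Z$-covers $\cS$. The minimum is attained by a nested cover.
\end{restatable}

In particular, $\beta(G)$ does not depend on $r$. Theorem \ref{thm:forest} now reduces to the following inequality.

\begin{restatable}{theorem}{thmtraffic}\label{thm:traffic}
Suppose that the switch graph is a forest. For every linear allreduce schedule and every nested $Z$-cover $\cS$,
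\[
\sum_{e\in E}w_eT_e\geq2M(|\cS|-Z).
\]
\end{restatable}

A $1$-cover is a partition of $V$, and cuts are partitions into two parts. Bounds of these two kinds cannot prove theorem \ref{thm:forest}, even if no two switches are adjacent. Take six compute nodes in three pairs, and join each pair by a link of bandwidth $3$. For every two pairs, add a switch joined to their four nodes by links of bandwidth $2$.

\begin{restatable}{proposition}{propexample}\label{prop:example}
In this topology $\beta(G)\leq33/7$, but every $1$-cover has $\sum_ew_eb_e/(|\cS|-1)\geq5$.
\end{restatable}

\subsection{Transposed Schedule}\label{sec:transpose}

Fix a linear allreduce schedule and a nested $Z$-cover. On each link between two compute nodes, insert a switch that only relays, and put it in the same members of $\cS$ as one end of the link. The switch graph stays a forest, and $\sum_ew_eT_e$ is unchanged. We may therefore assume that every link has a switch as an end. From here on, we use only the order of the transmissions and not the round numbers.

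A \emph{configuration} $c$ assigns a value $c_s\in\F$ to every transmitted symbol $s$. The rule of a node is a matrix that maps its input and incoming symbols to its output and outgoing symbols. In the \emph{transposed schedule}, all symbols travel backward in reverse order, and each node applies the transposed matrix. For configurations $c$ and $c^*$, define
\[
\Phi_v(c,c^*)=\sum_{s\text{ sent by }v}c_sc^*_s-\sum_{s\text{ received by }v}c_sc^*_s,
\qquad \Phi_S=\sum_{v\in S}\Phi_v,
\]
where directions refer to the original schedule. Only symbols that enter or leave $S$ contribute to $\Phi_S$. This is the pairing in Tellegen's theorem~\cite{tellegen}.

Let $C$ be the space of configurations that obey the rules of all switches. Let $K\subseteq C$ consist of the actual runs on inputs with $\sum_ix_i=0$. Define $C^*$ and $K^*$ in the same way for the transposed schedule. For $U\subseteq V_c$, let $C_U$ consist of the $c\in C$ that vanish on all links at compute nodes outside $U$, and define $C_U^*$ likewise.

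\begin{restatable}{lemma}{lmtranspose}\label{lm:transpose}
The transposed schedule is also an allreduce. Moreover:
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\Phi_v$ vanishes on $C\times C^*$ for every switch $v$.
\item A member of $C$ or $C^*$ that vanishes on all links at compute nodes is zero.
\item Let $P$ be a partition of $V_c$, and let $J\subseteq\sum_{U\in P}C_U$ and $J^*\subseteq\sum_{U\in P}C^*_U$ be subspaces. Then $\Phi_U$ vanishes on $(K+J)\times(K^*+J^*)$ for every $U\in P$.
\item For such $J$ and $J^*$, both $\dim(K+J)-\dim J$ and $\dim(K^*+J^*)-\dim J^*$ are at least $(|P|-1)M$.
\end{enumerate}
\end{restatable}

The difficulty is that $K$ and $K^*$ are orthogonal at each node, but need not be orthogonal on each link. A single symbol can therefore serve both spaces. The schedule in \S\ref{sec:design} profits from this around a cycle of switches. We must show that cycles through compute nodes give no profit.

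\subsection{Cells and Pieces}\label{sec:pieces}

We use the following standard property of subtrees~\cite{gavril} twice.

\begin{restatable}{lemma}{lmcolor}\label{lm:color}
Suppose that every vertex of a forest lies in at most $k$ members of a finite family of subtrees. Then the family can be split into $k$ classes, each consisting of pairwise vertex-disjoint subtrees.
\end{restatable}

\paragraph{Levels}Let $\cS_Z$ contain one copy of each maximal member of $\cS$. Remove these, and repeat to get $\cS_{Z-1},\dots,\cS_1$. Since $\cS$ is nested, each step removes exactly one member containing any given compute node, so the $Z$ steps exhaust $\cS$. The sets $S\cap V_c$ with $S\in\cS_t$ form a partition $P_t$ of $V_c$. For $t<Z$, each member of $\cS_t$ is contained in a member of $\cS_{t+1}$. We set $P_{Z+1}=\{V_c\}$ and note that
\begin{equation}\label{eq:count}
\sum_{t=1}^Z(|P_t|-1)=|\cS|-Z.
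\end{equation}
A switch may lie in several members of one level and in no member of another.

\paragraph{Cells}A \emph{cell of level $t$} is a set $Q\cup(S\cap V_c)$, where $S\in\cS_t$ and $Q$ is a component of the forest induced by $S\cap V_s$. Cells from different members of $\cS$ count as different cells. Each switch lies in exactly $Z$ cells. By lemma \ref{lm:color}, we can color the cells with $Z$ colors so that each switch lies in exactly one cell of each color.

\paragraph{Pieces}Fix a color. For a switch $v$, let $\lev(v)$ be the level of its cell of that color. For $t\geq\lev(v)$, the \emph{$t$-label} of $v$ is the part of $P_t$ containing the compute nodes of that cell. The $t$-label of a compute node is its own part of $P_t$.

For $1\leq t\leq Z$, a \emph{$t$-piece} of this color is a set $Q\cup U$, where $U\in P_{t+1}$ and $Q$ is a component of the forest induced by the switches with $\lev(v)\leq t$ and $(t+1)$-label $U$. Its \emph{children} are the sets $Q'\cup U'$, where $U'\in P_t$ and $Q'$ is a component of the forest induced by the switches of $Q$ with $t$-label $U'$. The $Z$-pieces are the components of the switch graph, each taken together with $V_c$.

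\begin{restatable}{lemma}{lmpieces}\label{lm:pieces}
For $1\leq t\leq Z$, the following hold.
\begin{enumerate}[label=\normalfont(\alph*)]
\item In each color, the children of the $t$-pieces are exactly the cells of level $t$ and the $(t-1)$-pieces of that color, each occurring once. There are no $0$-pieces.
\item Over all colors together, each switch lies in at most $t$ of the $t$-pieces.
\item If $t<Z$, every $t$-piece is contained in a cell of level $t+1$ of some color.
\end{enumerate}
\end{restatable}

For $X\subseteq V$, let $C(X)$ and $C^*(X)$ consist of the members of $C$ and $C^*$ that are supported on links inside $X$. Put
\[
g(X)=T(X)-\dim C(X)-\dim C^*(X).
\]
The \emph{defect} of a $t$-piece $X$ is
\[
\delta(X)=\min\big(\dim C(X)/A+\dim C^*(X)/A^*\big),
\]
where the minimum is over subspaces $A\subseteq C(X)$ and $A^*\subseteq C^*(X)$ such that $\Phi_U$ vanishes on $A\times A^*$ for every $U\in P_t$. This is the noncommutative rank~\cite{fr} of the forms $\Phi_U$, although we need none of its theory. The defect bounds the loss in passing from a piece to its children.

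\begin{restatable}{lemma}{lmsplit}\label{lm:split}
Every $t$-piece $X$ satisfies $\displaystyle g(X)\geq\sum_{X'\text{\normalfont\ child of }X}g(X')-\delta(X)$.
\end{restatable}

Let $J_t$ and $J^*_t$ be the sums of the spaces $C(X)$ and $C^*(X)$ over all cells $X$ of level $t$. Set $J_{Z+1}=C$ and $J^*_{Z+1}=C^*$, and write
\[
a_t=\dim(K+J_t)+\dim(K^*+J^*_t).
\]
The $t$-pieces may be spread over all $Z$ colors. By lemmas \ref{lm:color} and \ref{lm:pieces}(b), however, they can be regrouped into only $t$ classes without common switches. Each class has total defect at most $a_{t+1}-a_t$.

\begin{restatable}{lemma}{lmdefect}\label{lm:defect}
The defects of the $t$-pieces of all colors sum to at most $t(a_{t+1}-a_t)$.
\end{restatable}

Adding lemma \ref{lm:split} over all pieces and applying lemma \ref{lm:defect} leaves exactly the quantities in lemma \ref{lm:transpose}(d). This gives theorem \ref{thm:traffic}.

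\subsection{Fat-Trees}\label{sec:fattree}

The switch graph of a fat-tree~\cite{fattree} has cycles, but they come from switches that play the same role. Partition $V_s$ into classes, and let each compute node be a class by itself. Call the partition \emph{equitable} if any two switches of one class have the same total bandwidth to each other class. The \emph{quotient} topology is obtained by contracting every class, deleting loops and adding the bandwidths of parallel links.

\begin{restatable}{corollary}{corfattree}\label{cor:fattree}
If $G$ has an equitable partition whose quotient has a forest as its switch graph, then $\Rlin(G)=\beta(G)$.
\end{restatable}

In a uniformly wired three-tier fat-tree, take as classes each leaf switch, the aggregation switches of each pod, and the set of core switches. The quotient switch graph is a tree. The corollary therefore applies to any number of such fat-trees together with separate in-server switches, however the compute nodes are attached to the leaf and in-server switches.

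\section{Schedule Design for Switch Cycles}\label{sec:design}

The topology $G_n$ has compute nodes $0,1,\dots,n$ and a switch $s_{ij}=s_{ji}$ for every two distinct compute nodes. Switch $s_{ij}$ is joined to $i$ and $j$ by links of bandwidth $2$. For $1\leq i<j\leq n$, the switches $s_{0i},s_{0j},s_{ij}$ form a triangle of links of bandwidth $1$. Figure \ref{fig:triangle} shows $G_2$. Graphs of this shape, and the ratios $16/15$ and $8n/(7n+1)$, are known from integrality gaps for multiway cut~\cite{ckr,fk}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[c/.style={circle,draw,minimum size=7mm},s/.style={rectangle,draw,minimum size=7mm}]
\node[c] (v0) at (0,4.4) {$0$};
\node[c] (v1) at (-4.8,0) {$1$};
\node[c] (v2) at (4.8,0) {$2$};
\node[s] (a) at (-2.4,2.2) {$s_{01}$};
\node[s] (b) at (2.4,2.2) {$s_{02}$};
\node[s] (d) at (0,0) {$s_{12}$};
\draw[line width=1.2pt] (v0)--(a)--(v1)--(d)--(v2)--(b)--(v0);
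\draw[-latex] (d)--node[below left] {$m_{12}$} (a);
\draw[-latex] (a)--node[above] {$m_{12}+z_1$} (b);
\draw[-latex] (b)--node[below right] {$m_{12}+z_1-z_2$} (d);
\end{tikzpicture}
\caption{The topology $G_2$. Thick links have bandwidth $2$ and thin links have bandwidth $1$. Three symbols carry the reduce value $m_{12}$ to $s_{01}$ and $s_{02}$, and bring the broadcast value $z_1-z_2$ back to $s_{12}$.}
\label{fig:triangle}
\end{figure}

A \emph{pass} reduces a batch of $n$ coordinates to node $0$. At the same time, it broadcasts the sums $z_1,\dots,z_n$ of an earlier batch, which node $0$ already knows. Let $x_{i,k}$ be coordinate $k$ of the current batch at node $i$. Below, all of $i,j,k$ range over $1,\dots,n$.
\begin{enumerate}
\item Node $0$ sends $z_i$ to $s_{0i}$. Node $i$ sends $p_i=\sum_kx_{i,k}$ to $s_{0i}$, and sends $x_{i,j}$ to $s_{ij}$ for each $j\neq i$.
\item For $i<j$, switch $s_{ij}$ sends $m_{ij}=x_{j,i}-x_{i,j}$ to $s_{0i}$.
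\item For $i<j$, switch $s_{0i}$ sends $m_{ij}+z_i$ to $s_{0j}$.
\item For $i<j$, switch $s_{0j}$ sends $m_{ij}+z_i-z_j$ to $s_{ij}$.
\item For $i<j$, switch $s_{ij}$ subtracts $m_{ij}$ and sends $z_i-z_j$ to nodes $i$ and $j$. Each switch $s_{0i}$ sends $z_i$ to node $i$, and sends node $0$ the value
\begin{equation}\label{eq:sigma}
\sigma_i=p_i+\sum_{j>i}m_{ij}-\sum_{j<i}(m_{ji}+z_j).
\end{equation}
\end{enumerate}
Steps 2--4 are the masked ring sum of secure computation~\cite{clifton}, with a useful reduce value in place of the random mask. Sending $m_{ij}$ to two switches and collecting $z_i$ and $z_j$ separately would take four symbols, and the ring takes three. In exchange, $s_{0j}$ sees $m_{ij}$ only with $z_i$ added. This error travels to node $0$, which knows $z_i$ and removes it.

Reversing the order of $1,\dots,n$ gives a mirror pass that goes around each triangle the other way. A pass and a mirror pass together fill every link exactly, and process $2n$ coordinates. This is the full ingress bandwidth of a compute node.

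\section{Runtime Analysis}

\paragraph{Optimal Rate}By the max-flow min-cut theorem, the cut constraints in (\ref{eq:lp}) can be replaced by one flow of value $R$ from $r$ to each other compute node. The resulting linear program has $O(N(|V|+|E|))$ variables and constraints. Under the assumptions of theorem \ref{thm:forest} or corollary \ref{cor:fattree}, $\Rlin(G)$ is therefore computable in polynomial time.

\paragraph{Schedule Construction}The two-phase schedule consists of one multicast code and its transpose. Over a large enough finite field, the code can be built in time polynomial in the size of the time-expanded network used in the proof of theorem \ref{thm:twophase}~\cite{jaggi}. That size depends on the bandwidths and on the desired accuracy, so this step is not strongly polynomial.

\paragraph{Comparison with Uncoded Schedules}Computing the uncoded optimum is equivalent to the Steiner tree problem~\cite{yang}, which is NP-hard even if no two switches are adjacent. The bidirected cut relaxation has an integrality gap on such graphs~\cite{kpt}, so $\beta(G)$ can strictly exceed the uncoded optimum~\cite{ac}. On switch forests, linear coding thus makes the optimum both attainable at a higher rate in some cases and computable in polynomial time.

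\appendix

\section{Open Questions}

Our lower bound transposes the schedule, so it depends on linearity. The dichotomy also does not give the optimal rate on a general topology with switch cycles. We leave three questions:
\begin{enumerate}
\item Does theorem \ref{thm:forest} hold for nonlinear codes over finite alphabets?
\item How large can $\Rlin(G)/\beta(G)$ be? Its supremum is at least $8/7$ by theorem \ref{thm:triangle}. It is at most $2$, because $o=b/2$ in (\ref{eq:lp}) attains half of the cut bound.
\item Can $\Rlin(G)$ be computed when the switch graph is arbitrary?
\end{enumerate}

\section{Proofs}\label{sec:proofs}

Each proof uses only statements proved before it in this appendix.

\lmcover*
\begin{proof}
Let $\cS$ be a $Z$-cover, and let $(o,R)$ satisfy (\ref{eq:lp}). Exactly $|\cS|-Z$ members avoid $r$. Adding their constraints gives
\[
(|\cS|-Z)R\leq\sum_{uv\in E}w_{uv}\big(o(u,v)+o(v,u)\big)\leq\sum_ew_eb_e.
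\]

For the other direction, take a rational optimal solution to the dual of (\ref{eq:lp}) and clear denominators. We get a nonempty multiset $\cS_0$ of sets that meet $V_c$ and avoid $r$, with
\[
\sum_{uv\in E}b_{uv}\max\{d(u,v),d(v,u)\}\leq|\cS_0|\,\beta(G).
\]
Here $d(u,v)$ counts the members of $\cS_0$ that contain $v$ but not $u$. Let $h(v)$ count the members containing $v$, and let $Z=\max_vh(v)$. Form $\cS$ by adding the sets $\{v:h(v)<\theta\}$ for $\theta=1,\dots,Z$. All of these contain $r$, and node $v$ lies in $Z-h(v)$ of them. Hence $\cS$ is a $Z$-cover with $|\cS|-Z=|\cS_0|$. Since $h(u)-h(v)=d(v,u)-d(u,v)$, its weights are
\[
w_{uv}=d(u,v)+\max\{0,h(u)-h(v)\}=\max\{d(u,v),d(v,u)\}.
\]
So $\cS$ attains $\beta(G)$.

If two incomparable members share a compute node, replace them by their union and intersection. The result is a $Z$-cover of the same size, and no weight increases. The quantity $\sum_{S\in\cS}|S|^2$ increases strictly, so the process ends with a nested cover.
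\end{proof}

\thmtwophase*
\begin{proof}
\emph{Upper bound.} Let $M(S)$ be the number of coordinates rooted in $S$. Suppose that $S$ contains a compute node $i$. Vary $x_i$ on the coordinates rooted outside $S$, and set all other input values to zero. The reduce symbols leaving $S$ must determine these $M-M(S)$ values. By counting dimensions, or by counting values if $\F$ is finite, at least $M-M(S)$ reduce symbols leave $S$. In the same way, at least $M-M(S)$ broadcast symbols enter $S$. For a $Z$-cover, $\sum_{S\in\cS}M(S)=ZM$. Summing over its members gives
\[
2M(|\cS|-Z)\leq\sum_ew_eT_e\leq2\tau\sum_ew_eb_e,
\]
and lemma \ref{lm:cover} shows that $M/\tau\leq\beta(G)$.

\emph{Construction.} Assume $\beta(G)>0$, and take a rational optimal $o$. Choose $q$ so that $qo$ and $h=q\beta(G)$ are integral, and group the rounds into slots of $q$ rounds. For each compute node $i\neq r$, there are $h$ paths from $r$ to $i$ that together use each directed link $(u,v)$ at most $qo(u,v)$ times.

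Give $r$ a batch of $mh$ symbols. In each of $m+|V|$ slots, let each node $u$ send each neighbor $v$ exactly $qo(u,v)$ linear combinations of what it knew before the slot, with indeterminate coefficients. For a fixed $i$, some choice of coefficients routes the whole batch along its paths. Thus some $mh\times mh$ minor of the transfer matrix to $i$ is a nonzero polynomial. As in~\cite{km}, if the field is infinite or large enough, one choice of coefficients makes these minors nonzero for all $i$. This gives a linear broadcast $z\mapsto(z,\dots,z)$.

Reverse all transmissions and transpose the matrix at each node. An entry of the transfer matrix is a sum over paths of products of coefficients, so the transfer matrix is transposed too. The new code therefore delivers $\sum_ix_i$ to $r$. It sends $qo(v,u)$ symbols per slot from $u$ to $v$, so the two codes fit in the bandwidth together. Reduce each batch while broadcasting the previous one. Then $m$ batches take $(m+1)(m+|V|)$ slots, and the rate tends to $h/q=\beta(G)$ as $m\to\infty$.

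If $\F$ is too small, use an extension field of degree $d$. Writing each of its elements as $d$ symbols of $\F$ multiplies both $M$ and $\tau$ by $d$.
\end{proof}

\propexample*
\begin{proof}
Take the six singletons of compute nodes, and the three sets formed by a pair and its two adjacent switches. This is a $2$-cover with nine members, and all weights are $1$. The total bandwidth is $33$, so $\beta(G)\leq33/7$.

Now consider a $1$-cover with $k$ parts. A cut that splits a pair has bandwidth at least $3+2+2=7$, and any other cut separating compute nodes has bandwidth at least $8$. So the bandwidth between parts is at least $7k/2$, which suffices for $k\leq3$. For larger $k$, each split pair contributes $3$. A switch with at most $j$ neighbors in any one part contributes at least $2(4-j)$. If the parts contain $(2,2,1,1)$, $(3,1,1,1)$, $(2,1,1,1,1)$ or $(1,1,1,1,1,1)$ compute nodes, the totals are at least $3+12$, $6+10$, $6+14$ and $9+18$, respectively. Each is at least $5(k-1)$.
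\end{proof}

\lmtranspose*
\begin{proof}
Suppose that $c$ obeys the rule of node $v$ with input $x_v$ and output $y_v$, and that $c^*$ obeys the transposed rule with input $x^*_v$ and output $y^*_v$. By the definition of the transpose,
\begin{equation}\label{eq:flux}
\Phi_v(c,c^*)=\langle x_v,y^*_v\rangle-\langle y_v,x^*_v\rangle.
\end{equation}
At a switch the right side is zero, which proves (a). For two actual runs, sum (\ref{eq:flux}) over all nodes. Since $\Phi_V=0$, we get $\sum_i\langle x_i,y_i^*\rangle=\langle\sum_ix_i,\sum_jx^*_j\rangle$ for all inputs $x$. Hence $y_i^*=\sum_jx_j^*$, and the transposed schedule is an allreduce. It is therefore enough to prove (b) and (d) for the original schedule.

(b) The earliest nonzero symbol would be sent by a switch that has received only zeros, which is impossible.

(c) Runs on inputs of sum zero have zero outputs. By (\ref{eq:flux}), every $\Phi_i$ vanishes on $K\times K^*$. Next, let $c\in C_{U'}$ with $U'\in P$, and let $c^*\in C^*$. For $U\neq U'$, we have $\Phi_U(c,c^*)=0$ because $c$ vanishes on the links at $U$. By (a), $\sum_{U\in P}\Phi_U(c,c^*)=\Phi_V(c,c^*)=0$, so $\Phi_{U'}(c,c^*)=0$ as well. Thus each $\Phi_U$ vanishes on $J\times C^*$, and by symmetry on $C\times J^*$. Bilinearity gives the claim.

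(d) We may assume $|P|\geq2$. Map each input $x$ of sum zero to its run $c$ modulo $J$. The image is $(K+J)/J$. Suppose that $c\in J$, and write $c=\sum_{U\in P}c_U$ with $c_U\in C_U$. Fix $U$, and replace all inputs outside $U$ by zero. For this input, $c_U$ obeys every rule: it lies in $C$, it agrees with $c$ on the links at $U$, and it vanishes on the links at the other compute nodes. Since the rules determine the symbols one after another, $c_U$ is the run on this input. A compute node outside $U$ sees only zeros and outputs zero, so $\sum_{i\in U}x_i=0$.

The kernel of the map thus has dimension at most $(N-|P|)M$. Its domain has dimension $(N-1)M$, and (d) follows.
\end{proof}

\lmcolor*
\begin{proof}
Root each tree of the forest, and process the subtrees in order of nondecreasing depth of their top vertices. An earlier subtree that meets the current one contains its top vertex. There are at most $k-1$ such subtrees, so one of the $k$ classes is available.
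\end{proof}

\lmpieces*
\begin{proof}
(a) Fix a color and $U\in P_t$. Let $S\in\cS_t$ have compute nodes $U$, and let $Y$ be the set of switches with $\lev(v)\leq t$ and $t$-label $U$. By nestedness, $Y\subseteq S$. All switches of $Y$ have the same $(t+1)$-label, so each component of $Y$ lies in exactly one $t$-piece. The children with compute nodes $U$ therefore correspond to the components of $Y$.

If $v\in Y$ has $\lev(v)=t$, the switches of its cell form a component of $S\cap V_s$ and are contained in $Y$. So they form a component of $Y$. Every cell of $S$ of this color arises in this way. The remaining components of $Y$ are the components of $\{v\in Y:\lev(v)<t\}$, and these give the $(t-1)$-pieces with compute nodes $U$.

(b) A switch lies in one $t$-piece for each of its cells of level at most $t$. If it has such a cell, then by nestedness it also has a cell at each of the $Z-t$ higher levels. It has $Z$ cells in all, so at most $t$ of them have level at most $t$.

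(c) Let $Q\cup U$ be a $t$-piece, and let $S\in\cS_{t+1}$ have compute nodes $U$. By nestedness, $Q\subseteq S$. Since $Q$ is connected, it lies in one component of $S\cap V_s$.
\end{proof}

\lmsplit*
\begin{proof}
Let $F$ be the set of symbols on links inside $X$ whose ends have different $t$-labels. Every other link inside $X$ is inside exactly one child, so $|F|=T(X)-\sum_{X'}T(X')$. If $c\in C(X)$ vanishes on $F$, then its restriction to the links inside any one child obeys all switch rules. Hence the kernel of restricting $C(X)$ to $F$ is $\bigoplus_{X'}C(X')$. The same holds for $C^*(X)$, and so
\begin{equation}\label{eq:split}
g(X)-\sum_{X'}g(X')=|F|-\dim C(X)|_F-\dim C^*(X)|_F.
\end{equation}

Let $A$ and $A^*$ attain $\delta(X)$. For $U\in P_t$ with $U\subseteq X$, let $X_U$ be the set of nodes of $X$ with $t$-label $U$. Let $F_U\subseteq F$ be the symbols with exactly one end in $X_U$. By lemma \ref{lm:transpose}(a), $\Phi_{X_U}=\Phi_U=0$ on $A\times A^*$. On these spaces, $\Phi_{X_U}(c,c^*)=\sum_{s\in F_U}\pm c_sc^*_s$, and this form is nondegenerate on $\F^{F_U}$. Therefore
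\[
\dim A|_{F_U}+\dim A^*|_{F_U}\leq|F_U|.
\]
Every symbol of $F$ lies in exactly two of the sets $F_U$. Choose $\dim A|_F$ coordinates in $F$ that are linearly independent on $A$. Then $\dim A|_{F_U}$ is at least the number of chosen coordinates in $F_U$, so $\sum_U\dim A|_{F_U}\geq2\dim A|_F$. The same holds for $A^*$. Summing over $U$ gives $\dim A|_F+\dim A^*|_F\leq|F|$.

Replacing $A$ and $A^*$ by $C(X)$ and $C^*(X)$ raises the left side by at most $\delta(X)$. With (\ref{eq:split}), this proves the lemma.
\end{proof}

\lmdefect*
\begin{proof}
By lemmas \ref{lm:color} and \ref{lm:pieces}(b), the $t$-pieces split into $t$ classes such that no two pieces in a class share a switch. Let $X_1,\dots,X_k$ be one class. Every link has a switch as an end, so no link is inside two of these pieces. Put $B=K+J_t$ and $B^*=K^*+J_t^*$, and define
\[
A_j=C(X_j)\cap\Big(B+\sum_{l<j}C(X_l)\Big),\qquad
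A^*_j=C^*(X_j)\cap\Big(B^*+\sum_{l>j}C^*(X_l)\Big).
\]
Let $c\in A_j$ and $c^*\in A^*_j$. There are $u\in\sum_{l<j}C(X_l)$ and $u^*\in\sum_{l>j}C^*(X_l)$ with $c+u\in B$ and $c^*+u^*\in B^*$. Each of the pairs $(c,u^*)$, $(u,c^*)$ and $(u,u^*)$ has disjoint supports. By lemma \ref{lm:transpose}(c), for every $U\in P_t$,
\[
\Phi_U(c,c^*)=\Phi_U(c+u,c^*+u^*)=0.
\]
Hence $\delta(X_j)\leq\dim C(X_j)/A_j+\dim C^*(X_j)/A^*_j$.

The number $\dim C(X_j)/A_j$ is the increase in dimension when $C(X_j)$ is added to $B+\sum_{l<j}C(X_l)$. These numbers telescope, and so do the starred ones in the reverse order. Thus
\[
\sum_j\delta(X_j)\leq\dim\Big(B+\sum_jC(X_j)\Big)+\dim\Big(B^*+\sum_jC^*(X_j)\Big)-a_t.
\]
We have $J_t\subseteq J_{t+1}$ by nestedness and $C(X_j)\subseteq J_{t+1}$ by lemma \ref{lm:pieces}(c). For $t=Z$, both inclusions hold because $J_{Z+1}=C$. The starred inclusions hold for the same reasons. So the right side is at most $a_{t+1}-a_t$. Now add over the $t$ classes.
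\end{proof}

\thmtraffic*
\begin{proof}
Fix a color. The spaces $C$ and $C^*$ are direct sums over the components of the switch graph, so the values of $g$ on the $Z$-pieces sum to $g(V)$. Add lemma \ref{lm:split} over all pieces of this color. By lemma \ref{lm:pieces}(a), the values of $g$ on $t$-pieces with $t<Z$ cancel. Adding over the $Z$ colors and applying lemma \ref{lm:defect} gives
\begin{equation}\label{eq:main}
Zg(V)-\sum_{\text{cells }X}g(X)\geq-\sum_{t=1}^Zt(a_{t+1}-a_t)=\sum_{t=1}^Za_t-Z(\dim C+\dim C^*).
\end{equation}

We evaluate the left side. A link inside a member $S$ of $\cS$ is inside exactly one cell of $S$, so
\[
ZT(V)-\sum_{\text{cells }X}T(X)=\sum_ew_eT_e.
\]
Two cells of the same level have no common compute node or no common switch. A link at a compute node is therefore inside at most one cell of each level. By lemma \ref{lm:transpose}(b), the sums defining $J_t$ and $J_t^*$ are direct. Hence the left side of (\ref{eq:main}) equals
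\[
\sum_ew_eT_e-Z(\dim C+\dim C^*)+\sum_{t=1}^Z(\dim J_t+\dim J^*_t).
\]
Using lemma \ref{lm:transpose}(d) and (\ref{eq:count}), we conclude that
\[
\sum_ew_eT_e\geq\sum_{t=1}^Z\big(a_t-\dim J_t-\dim J_t^*\big)\geq2M\sum_{t=1}^Z(|P_t|-1)=2M(|\cS|-Z).\qedhere
\]
\end{proof}

\thmforest*
\begin{proof}
Theorem \ref{thm:twophase} gives $\Rlin(G)\geq\beta(G)$. For the converse, take a nested cover attaining the minimum in lemma \ref{lm:cover}. Theorem \ref{thm:traffic} and $T_e\leq2\tau b_e$ give $M/\tau\leq\sum_ew_eb_e/(|\cS|-Z)=\beta(G)$.
\end{proof}

\corfattree*
\begin{proof}
Let $\bar G$ be the quotient. A contracted switch can simulate its whole class, so $\Rlin(G)\leq\Rlin(\bar G)=\beta(\bar G)$. By theorem \ref{thm:twophase}, it remains to show that $\beta(\bar G)\leq\beta(G)$.

Take an optimal $o$ for $\bar G$, together with a flow of value $\beta(\bar G)$ within $o$ from $r$ to each other compute node. Let $b(Y,Y')$ be the total bandwidth between distinct classes $Y$ and $Y'$. Give each directed link $(u,v)$ with $u\in Y$ and $v\in Y'$ the fraction $b_{uv}/b(Y,Y')$ of $o(Y,Y')$ and of each flow on $(Y,Y')$. The bandwidth constraints hold. Since the partition is equitable, each node of $Y$ gets exactly a $1/|Y|$ share of the flow into $Y$ and of the flow out of $Y$. So the flows are conserved at every switch and keep their values.
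\end{proof}

\thmtriangle*
\begin{proof}
\emph{Correctness of a pass.} Node $i\geq1$ receives $z_i$, and receives $\pm(z_i-z_j)$ for every $j\neq i$. So it learns all of $z$. Substituting into (\ref{eq:sigma}) gives
\[
\sigma_i=\sum_kx_{i,k}+\sum_{j\neq i}(x_{j,i}-x_{i,j})-\sum_{j<i}z_j=\sum_{j=1}^nx_{j,i}-\sum_{j<i}z_j.
\]
Node $0$ adds $x_{0,i}+\sum_{j<i}z_j$ and obtains the sum in coordinate $i$.

\emph{Rate.} A pass sends one symbol in each direction on every link at a compute node, and one symbol in one direction on every triangle link. A mirror pass uses the other direction on each triangle link. Let each step take one round, and start one pass of each kind in every round $1,\dots,m+5$. A pass broadcasts the result of the pass of the same kind that started five rounds earlier. Passes starting in the first five rounds use $z=0$, and those starting in the last five use $x=0$.

In any round, each step is executed by at most one pass of each kind, so the bandwidths are respected. The schedule handles $2nm$ coordinates in $m+9$ rounds, and hence $\Rlin(G_n)\geq2n$. A compute node must receive at least $M$ symbols and has ingress bandwidth $2n$, so equality holds.

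\emph{The bound on $\beta$.} For $i=0,\dots,n$, take the sets $\{i\}$ and $\{i\}\cup\{s_{ij}:0\leq j\leq n,\ j\neq i\}$. They form a $2$-cover with $2n+2$ members. Every link is inside exactly one member, so all weights are $1$. The total bandwidth is $2n(n+1)+3\binom n2=n(7n+1)/2$. Lemma \ref{lm:cover} gives $\beta(G_n)\leq(7n+1)/4$.
\end{proof}

\cordichotomy*
\begin{proof}
If $H$ is a forest, apply theorem \ref{thm:forest}. Otherwise, choose a cycle of $H$, call three of its vertices $s_{01},s_{02},s_{12}$, and attach three compute nodes as in $G_2$. Fix an integer $k>|E(H)|$. Give the cycle links bandwidth $k$, the links at compute nodes bandwidth $2k$, and all other links bandwidth $1$.

Run $k$ copies of the schedule for $G_2$, replacing each triangle link by the corresponding arc of the cycle. Forwarding lengthens a pass by a fixed number of steps, so the same pipelining gives $\Rlin(G)\geq4k$.

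Extend the $2$-cover of $G_2$ as follows. Put all interior vertices of each of the three arcs in the same members as one fixed end of that arc. Put all switches off the cycle in the same members as $s_{01}$. Each arc then has total weight $1$, and every other link has weight at most $1$. By lemma \ref{lm:cover},
\[
\beta(G)\leq\frac{15k+|E(H)|}{4}<4k.\qedhere
\]
\end{proof}

\end{document}
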